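\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Post}{\mathcal{P}}
\newcommand{\TF}{\mathtt{TF}_{\hat\theta}}
\newcommand{\Alg}{\mathtt{Alg}^*}
\newcommand{\Dit}{\Delta_{\mathrm{Exploit}}}
\newcommand{\Dre}{\Delta_{\mathrm{Explore}}}
\newcommand{\Cs}{C_{\sigma^2}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{A Short Proof of the Regret Bound of Pretrained Transformers\\
for Sequential Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the regret guarantee of Wang et al.\ (2024) for a transformer
pre-trained on $k$ environments. It says that a model which stays close to the
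Bayes-optimal decision function, and whose actions are informative, has regret
$O(\Dit T+\log k/\Dre)$ up to logarithms in the horizon $T$. We prove this with
a single recursion for a fractional moment of the posterior odds. The proof
takes half a page and uses no tail inequality, union bound or case analysis.
The resulting bound has explicit constants and no $\log T$ factor, and it covers
every finite prior. A Gaussian example attains its leading constant.
\end{abstract}

\section{Introduction}

A transformer trained to predict the optimal action in simulated environments
can afterwards be run as a decision algorithm \citep{lee2023,lin2023}.
\citet{wang2024} study this approach for bandits, dynamic pricing and the
newsvendor problem. They identify the ideal outcome of pre-training as a
Bayes-optimal decision function, and show that this function may stop learning
and incur linear regret. Their positive result, Proposition~4.4, bounds the
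regret of a model that is nearly Bayes-optimal and takes informative actions.
Their paper labels no statement as a theorem. We take this proposition, its
regret guarantee for the trained model, as the main one.

The original proof follows the posterior with high probability. It applies a
martingale tail inequality to the log-likelihood ratio, linearizes the deviation
term in two cases, and takes a union bound over all environments and times. It
then accounts separately for a burn-in period, the later periods and the failure
event. Regret is an expectation, however, and the expected posterior can be
bounded directly. We make two contributions.

\medskip
- A shorter proof (Section~\ref{sec:main} and Appendix~\ref{app:main}): The
posterior probability of a wrong environment is at most the $\lambda$-th power
of its odds against the true one, for any $\lambda\in(0,1]$. For a suitable
$\lambda$, the exploration condition says that the mean of this power shrinks
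geometrically. Summing over time finishes the proof. Fractional powers of
likelihood ratios are a classical device
\citep{chernoff1952,walker2004,frick2023}. Our contribution is to observe that
they replace the entire concentration argument here.

\medskip
- A sharper bound (Section~\ref{sec:main}): The same proof removes the logarithm
in $T$ and allows a non-uniform prior. We show by example that its leading
constant cannot be lowered, and that neither its additive constant nor its
dependence on the prior can be dropped.

\medskip
Appendix~\ref{app:related} compares the proof with earlier arguments.

\section{Problem Setup}

We use the model of \citet{wang2024} and most of their notation.

\subsection{Environment and regret}

Let $\Gamma$ be a set of $k\ge2$ environments, with a prior $\pi$ that is
positive on each of them. In environment $\gamma$, period $t$ begins with a
context $X_t$, drawn independently of the past with density $p_\gamma(\cdot)$.
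The agent sees the history
\[
H_t=(X_1,a_1,o_1,\ldots,X_{t-1},a_{t-1},o_{t-1},X_t),
\]
plays $a_t=\TF(H_t)\in\mathcal A$, and receives an observation $o_t$ with
density $p_\gamma(\cdot\,|X_t,a_t)$. Densities are taken with respect to
reference measures shared by the environments, for instance the sum of the $k$
laws in question. The architecture of the trained model $\TF$ plays no role, and
it may be any deterministic or randomized decision function.

Fix the true environment $\gamma$. All expectations refer to running $\TF$ in
$\gamma$. Write $r(x,a)$ for the expected reward in $\gamma$ and $a_t^*$ for the
optimal action at context $X_t$, and set
\[
\Reg(\TF;\gamma)\coloneqq\sum_{t=1}^T\E\left[r(X_t,a_t^*)-r(X_t,a_t)\right].
\]

\subsection{Posterior and Bayes-optimal decision function}

The posterior on $\Gamma$ is
\begin{equation}\label{eq:bayes}
\Post(\gamma'|H_t)\ \propto\ \pi(\gamma')\prod_{\tau=1}^{t}p_{\gamma'}(X_\tau)
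\prod_{\tau=1}^{t-1}p_{\gamma'}(o_\tau|X_\tau,a_\tau).
\end{equation}
In particular $\Post(\gamma|H_t)>0$ almost surely. Let $a_t^*(\gamma')$ be the
optimal action of $\gamma'$ at $X_t$. For a pre-training loss $l$, the
Bayes-optimal decision function is
\[
\Alg(H_t)\in\argmin_a\sum_{\gamma'\in\Gamma}\Post(\gamma'|H_t)\,
l\big(a,a_t^*(\gamma')\big),
\]
where for the cross-entropy loss $a$ ranges over distributions on actions. We
denote the posterior error and the one-period log-likelihood ratio by
\[
\varepsilon_t\coloneqq\sum_{\gamma'\ne\gamma}\Post(\gamma'|H_t),
\qquad
\ell_t(\gamma')\coloneqq
\log\frac{p_\gamma(o_t|X_t,a_t)}{p_{\gamma'}(o_t|X_t,a_t)}.
\]

\section{Regret of the Learned Decision Function}\label{sec:main}

The following is Proposition~4.4 of \citet{wang2024} with explicit constants and
a general prior. Increasing the sub-Gaussian constant $\Cs$ only weakens the
hypothesis, so we take $\Cs\ge1$.

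\begin{proposition}\label{prop:main}
Fix $\gamma\in\Gamma$ and constants $\Dit$, $\Dre>0$, $\Cs\ge1$ and $C_r\ge0$.
Suppose that for each $t\le T$, almost surely:
\begin{itemize}
\item[(i)] $\E[r(X_t,\Alg(H_t))-r(X_t,a_t)\,|\,H_t]\le\Dit$.
\item[(ii)] For every $\gamma'\ne\gamma$, the KL divergence
$D_t(\gamma')\coloneqq\E[\ell_t(\gamma')|H_t]$ is at least $\Dre$, and
$\ell_t(\gamma')$ is $\Cs\Dre$-sub-Gaussian. That is, $D_t(\gamma')$ is finite
and
\[
\E\left[e^{s(\ell_t(\gamma')-D_t(\gamma'))}\,\middle|\,H_t\right]
\le e^{s^2\Cs\Dre/2}\qquad\text{for all }s\in\mathbb R.
\]
\item[(iii)] $\E[r(X_t,a_t^*)-r(X_t,\Alg(H_t))\,|\,H_t]\le C_r\,\varepsilon_t$.
\end{itemize}
Let $K\coloneqq\sum_{\gamma'\in\Gamma}\big(\pi(\gamma')/\pi(\gamma)\big)^{1/\Cs}$,
so that $K=k$ for the uniform prior. Then
\begin{equation}\label{eq:main}
\Reg(\TF;\gamma)\le\Dit T+C_r\left(1+\frac{2\Cs(1+\log K)}{\Dre}\right).
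\end{equation}
\end{proposition}

Conditions (i) and (ii) are the two hypotheses in the original statement.
Appendix~D.6 of \citet{wang2024} adds three assumptions for the proof: condition
(iii), a uniform prior and a bound on the reward. We use only the first of
these. For the uniform prior, \eqref{eq:main} is therefore their bound
$O(\Dit T+\log k/\Dre)$ without the hidden logarithm in $T$. The additive
constant is suppressed in their statement but is present in the last display of
their proof. For a randomized $\TF$, one may also read (ii) as conditional on
$(H_t,a_t)$, and our proof covers both readings. Appendix~\ref{app:cond} derives
(iii) from boundedness conditions for the three losses they consider.

The complete proof is in Appendix~\ref{app:main}. Its starting point is that,
for $0<\lambda\le1$,
\begin{equation}\label{eq:power}
\Post(\gamma'|H_t)\ \le\ \Post(\gamma'|H_t)^\lambda\ \le\
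\left(\frac{\Post(\gamma'|H_t)}{\Post(\gamma|H_t)}\right)^{\lambda},
\end{equation}
because both probabilities are at most one. The choice $\lambda=1$ is typically
useless, since the odds form a martingale when the environments have the same
null sets. In general, each observation multiplies the right side of
\eqref{eq:power} by $e^{-\lambda\ell_t(\gamma')}$, and the mean of this factor
is exactly what (ii) controls. The choice $\lambda=1/\Cs$ gives
\begin{equation}\label{eq:decay}
\E[\varepsilon_t]\le\min\left\{1,\ K\exp\left(-\frac{(t-1)\Dre}{2\Cs}\right)\right\},
\end{equation}
and \eqref{eq:main} follows by summing over $t$.

For a general prior, concavity gives $K\le k^{1-\lambda}\pi(\gamma)^{-\lambda}$
with $\lambda=1/\Cs$. Since the entropy of $\pi$ is at most $\log k$, it follows
that $\sum_\gamma\pi(\gamma)\log K\le\log k$. So if the conditions hold for
every $\gamma$, the regret averaged over any prior satisfies \eqref{eq:main}
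with $k$ in place of $K$.

The next proposition shows that the crude-looking step \eqref{eq:power} can be
lossless to leading order. It is not needed for Proposition~\ref{prop:main}.

\begin{proposition}\label{prop:sharp}
For each $k\ge2$ and $\Delta>0$ there is a problem with $k$ environments in
which, for any prior, posterior sampling satisfies (i)--(iii) in every
environment with $\Dit=0$, $\Dre=\Delta$, $C_r=1$ and $\Cs=4$. In one
environment $\gamma_0$ it satisfies them with $\Cs=2$, and its regret in
$\gamma_0$ has the following properties.
\begin{itemize}
\item[(a)] For the uniform prior, fixed $\Delta$ and $T\ge4\log k/\Delta$, it is
$(4+o(1))\log k/\Delta$ as $k\to\infty$.
\item[(b)] For the uniform prior, it is at least $1-1/k$, however large $\Delta$
is.
\item[(c)] For fixed $k$, $\Delta$ and $T$, it tends to $T$ as
$\pi(\gamma_0)\to0$.
\end{itemize}
\end{proposition}

Part (a) matches \eqref{eq:main} asymptotically, so the factor $2$ there cannot
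be replaced by a smaller absolute constant. Part (b) shows that an additive
constant is necessary. Part (c) shows that a bound for each individual $\gamma$
must either restrict the prior or depend on it.

\section{Conclusion}

The regret bound of \citet{wang2024} follows from evaluating their sub-Gaussian
condition at one point and iterating. Working with a fractional moment of the
posterior odds makes the high-probability analysis unnecessary, and it gives a
learning cost that is independent of the horizon and has a sharp leading
constant.

\appendix

\section{Related Works}\label{app:related}

None of the results below is used in our proofs.

\paragraph{Pre-trained transformers for decision making.}
\citet{lee2023} relate supervised pre-training on optimal actions to posterior
sampling, and \citet{lin2023} analyze the imitation of an expert algorithm. The
model and conditions used here are due to \citet{wang2024}, as is the reduction
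of regret to $\sum_t\E[\varepsilon_t]$ through (i) and (iii). \citet{wang2025}
develop the framework further for operational problems.

\paragraph{Posterior concentration through tail bounds.}
\citet{harrison2012} show that informative prices lead to bounded regret in
pricing with two hypotheses. \citet{kim2017} proves exponential decay of the
expected posterior error of Thompson sampling with finitely many parameters.
This is extended by \citet{adelman2024} and by \citet{gimelfarb2023}, whose
proof combines a Doob decomposition, Azuma's inequality, a union bound and
conditioning on a good event.

The closest estimate to \eqref{eq:decay} that we know is due to
\citet{wakayama2025}, for in-context regression under a sub-exponential version
of (ii). With our constants and a uniform prior, their identification error
after $n$ observations reads
\[
(k-1)\left(e^{-n\Dre/2}+e^{-n\Dre/(8\Cs)}\right).
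\]
A fixed-time tail argument of this kind is the shortest earlier route we know,
and it could also be adapted to remove the $\log T$ factor. Written out in full,
such an argument iterates an exponential moment, applies Markov's inequality at
a chosen threshold, takes a union bound, and estimates the posterior on and off
the good event. Our proof keeps only the first of these steps, because by
\eqref{eq:power} the exponential moment already bounds the expected posterior.
It also gives an exponent four times as large.

\paragraph{Fractional powers of likelihood ratios.}
These go back at least to \citet{chernoff1952} in hypothesis testing.
\citet{walker2004} uses square roots of integrated likelihood ratios to prove
posterior consistency. Nearest to our argument, \citet{frick2023} use a power of
the posterior odds as a supermartingale to study the convergence of beliefs
under misspecification. Our recursion is a quantitative form of that idea.
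Similar moment computations underlie the theory of fractional posteriors
\citep{bhattacharya2019,jaiswal2023}, where the power is part of the update
rule. Here it appears only in the analysis.

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}

\begin{proof}
Put $\lambda=1/\Cs\in(0,1]$ and $c=\Dre/(2\Cs)$. Fix $\gamma'\ne\gamma$, and
write $\ell_t=\ell_t(\gamma')$ and $q(x)=p_{\gamma'}(x)/p_\gamma(x)$. By
\eqref{eq:bayes}, the odds $L_t=\Post(\gamma'|H_t)/\Post(\gamma|H_t)$ satisfy
\[
L_1=\frac{\pi(\gamma')}{\pi(\gamma)}\,q(X_1),
\qquad
L_{t+1}=L_t\,e^{-\ell_t}\,q(X_{t+1}).
\]
Condition (ii) at $s=-\lambda$ and Jensen's inequality give, respectively,
\begin{equation}\label{eq:step}
\E\big[e^{-\lambda\ell_t}\big|H_t\big]
\le e^{-\lambda\Dre+\lambda^2\Cs\Dre/2}=e^{-c},
\qquad
\E\big[q(X_t)^\lambda\big]\le\big(\E[q(X_t)]\big)^\lambda\le1.
\end{equation}
Since $X_{t+1}$ is independent of the past, we get
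$\E[L_{t+1}^\lambda]\le e^{-c}\,\E[L_t^\lambda]$. Together with
\eqref{eq:power}, this yields
\[
\E\big[\Post(\gamma'|H_t)\big]\le\E\big[L_t^\lambda\big]
\le\left(\frac{\pi(\gamma')}{\pi(\gamma)}\right)^{\lambda}e^{-c(t-1)}.
\]
Summing over $\gamma'\ne\gamma$ and using $\varepsilon_t\le1$ gives
\eqref{eq:decay}. The right side of \eqref{eq:decay} is non-increasing in $t$,
and $K\ge1$, so
\[
\sum_{t=1}^T\E[\varepsilon_t]
\le1+\int_0^\infty\min\{1,Ke^{-cu}\}\,\mathrm du
=1+\frac{1+\log K}{c}.
\]
Adding (i) and (iii) bounds the regret of period $t$ by
$\Dit+C_r\E[\varepsilon_t]$, and \eqref{eq:main} follows.
\end{proof}

If (ii) is instead assumed conditionally on $(H_t,a_t)$, then averaging over
$a_t$ gives the same inequality \eqref{eq:step}, and the proof is unchanged.

\subsection{Proof of Proposition \ref{prop:sharp}}

\begin{proof}
Let $m=k-1$ and $\Gamma=\{\gamma_0,\ldots,\gamma_m\}$. In $\mathbb R^m$, set
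$\mu_0=0$ and $\mu_i=\sqrt{2\Delta}\,e_i$ for $i\ge1$. There is no context, and
$\mathcal A=\{0,1\}$. In $\gamma_i$ the observation is $o_t=(R_t,Y_t)$, where
$Y_t\sim\mathcal N(\mu_i,I_m)$ is independent of $(H_t,a_t)$ and the reward is
\[
R_t=a_t\Big(\sqrt{2/\Delta}\,\sum_{j=1}^mY_{t,j}-1\Big).
\]
The expected reward of action $a$ is $-a$ in $\gamma_0$ and $a$ in every other
environment. Take both $\TF$ and $\Alg$ to be posterior sampling, which plays
$0$ with probability $\Post(\gamma_0|H_t)$. Then (i) holds with $\Dit=0$. The
conditional regret of period $t$ is exactly $\varepsilon_t$ in $\gamma_0$, and
it is $\Post(\gamma_0|H_t)\le\varepsilon_t$ elsewhere. Hence (iii) holds with
$C_r=1$.

Since $R_t$ is a function of $(a_t,Y_t)$, the likelihood ratios are those of
$Y_t$. In $\gamma_i$, the variable $\ell_t(\gamma_j)$ has law
$\mathcal N(d^2/2,d^2)$ with $d=\|\mu_i-\mu_j\|_2$. For $i\ne j$, we have
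$d^2=2\Delta$ if one index is $0$, and $d^2=4\Delta$ otherwise. This gives (ii)
with the stated constants. From now on the true environment is $\gamma_0$, so
the regret equals $\sum_{t\le T}\E[\varepsilon_t]$.

(a) The upper bound is \eqref{eq:main} with $\Cs=2$. For the lower bound, fix
$0<u<v<1$ and consider integers $1\le n\le4u^2\log m/\Delta$. After $n$
observations, the odds of $\gamma_i$ against $\gamma_0$ are
$\exp(\sqrt{2n\Delta}\,Z_i-n\Delta)$, where $Z_1,\ldots,Z_m$ are independent
standard normal variables. Let $M$ be the largest of these odds, so that
$\varepsilon_{n+1}\ge M/(1+M)$. With $\varphi$ the standard normal density,
\[
m\,\mathbb P\big(Z_1\ge v\sqrt{2\log m}\big)
\ge m\,\varphi\big(v\sqrt{2\log m}+1\big)=m^{1-v^2-o(1)}\to\infty.
\]
So the probability of the event $\max_iZ_i\ge v\sqrt{2\log m}$, which does not
depend on $n$, tends to one. On this event,
\[
\log M\ge\sqrt{n\Delta}\,\big(2v\sqrt{\log m}-\sqrt{n\Delta}\big)
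\ge2(v-u)\sqrt{\Delta\log m}\to\infty.
\]
Thus $\E[\varepsilon_{n+1}]\to1$ uniformly over these $n$. For large $k$ they
all satisfy $n+1\le T$, so the regret is at least $(4u^2-o(1))\log k/\Delta$.
Now let $u\uparrow1$.

(b) The first period alone contributes $\varepsilon_1=1-1/k$.

(c) The law of $Y_1,\ldots,Y_T$ does not depend on the prior, and all
likelihoods are positive and finite. Hence $\varepsilon_t\to1$ pointwise as
$\pi(\gamma_0)\to0$, and the claim follows by bounded convergence.
\end{proof}

\subsection{Justification for condition (iii) in Proposition \ref{prop:main}}
\label{app:cond}

Suppose that $|r(x,a)-r(x,a')|\le B$ for all $x,a,a'$.

\paragraph{Cross-entropy loss.}
Here $\Alg(H_t)$ samples from the posterior law of the optimal action. It plays
$a_t^*$ with probability at least $1-\varepsilon_t$, so (iii) holds with
$C_r=B$.

\paragraph{Squared loss.}
Let $\mathcal A$ be convex with diameter $D$, and let $r(x,\cdot)$ be
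$G$-Lipschitz for all $x$. Then
$\Alg(H_t)=\sum_{\gamma'}\Post(\gamma'|H_t)\,a_t^*(\gamma')$ lies within
distance $D\varepsilon_t$ of $a_t^*$, so (iii) holds with $C_r=GD$.

\paragraph{Absolute loss.}
Here $\hat a=\Alg(H_t)$ minimizes
$F(a)=\sum_{\gamma'}\Post(\gamma'|H_t)\|a-a_t^*(\gamma')\|_1$. The triangle
inequality, applied to the terms with $\gamma'\ne\gamma$, gives
\[
0\ge F(\hat a)-F(a_t^*)\ge(1-2\varepsilon_t)\,\|\hat a-a_t^*\|_1.
\]
Hence $\hat a=a_t^*$ whenever $\varepsilon_t<1/2$, and (iii) holds with
$C_r=2B$.

\end{document}
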